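# Counting Wraps: How Often Geodesic Pose Graph Consensus Crosses the Cut Locus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count how often the continuous time GeoD algorithm for pose graph optimization passes through the states where it is undefined. GeoD feeds back the logarithm of each rotation residual, and this logarithm reverses, or *wraps*, when the residual passes through a half-turn. Consider pairwise consistent measurements on a connected graph with $n$ poses, $m$ edges, maximum degree $d$, and algebraic connectivity $\lambda_2$. We prove that almost every initial estimate has a unique Filippov solution, which converges after at most $\frac d4\sum_e(\theta_e/\pi)^2\le dm/4$ wraps, where the $\theta_e$ are the initial residual angles. This order is optimal. For every $d\ge 60$, there are arbitrarily large instances in which an open set of initial estimates, with all residuals below $\pi/2$, produces at least $dm/1000$ wraps. In particular, the region used in the original convergence proof is not invariant. We then prove that no wrap occurs if the initial residuals are at most $\sqrt{\lambda_2/d}\,/\,(100(2+\ln n))$. The logarithm cannot be removed and the power of $\lambda_2$ cannot be lowered. On a periodic 3D lattice, a topological obstruction forces wraps from initial residuals of order $n^{-1/3}$, even with exact measurements.

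## I. Introduction

In this paper, we ask how many times a geodesic consensus algorithm can cross its own discontinuities before it settles. We study GeoD, introduced by Cristofalo, Montijano, and Schwager [1], in which each pose turns at a rate equal to the sum of the logarithms of its rotation residuals. When a residual angle reaches $\pi$, the estimate lies on the cut locus and the logarithm has two values. If the residual continues through the half-turn, the angular velocities of two poses jump by $2\pi$. We call this event a wrap.

Wraps are the discrete part of the computation. The geodesic cost is the minimum of $2^m$ smooth functions, one for each choice of quaternion signs on the edges, and a wrap changes that choice. The cost is continuous across a wrap, so its decrease does not count them. It is not evident that their number is polynomial, or even finite.

The analysis in [1] avoids the issue. The proof of its Theorem 2 asserts that the estimates with all residuals at most $\pi/2-\varepsilon$ form a positively invariant set. We show that this assertion holds for all pairwise consistent measurements only on paths, cycles, and the star with three leaves (Proposition 1).

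Our main result bounds the number of wraps by $dm/4$, for pairwise consistent measurements and almost every initial estimate (Theorem 1). It requires no bound on the noise or on the spectral gap. The proof uses a second Lyapunov function that loses a fixed amount at every wrap. The bound is attained up to a constant factor, even from inside the set just mentioned (Theorem 3). The convergence conclusion of [1] survives, and it holds from every initial estimate when solutions and equilibria are understood in the sense of Filippov.

We also give a valid replacement for the radius $\pi/2$. Initial residuals below a constant multiple of $\sqrt{\lambda_2/d}/\ln n$ never wrap (Theorem 2). Expanders of large girth show that the logarithm is needed (Proposition 2). Periodic lattices show that the square root is needed even without noise (Theorem 4), through a mechanism that is absent for planar rotations. All results concern continuous time and unit gains.

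Section II discusses earlier work, and Section III states the problem. Section IV describes the cost on unit quaternions. Section V proves the guarantees, Section VI constructs the worst-case instances, and Section VII concludes.

## II. Related Work

Analyses of geodesic consensus usually keep the state away from the cut locus. Thunberg et al. [2] confine the rotations to a ball. Tron, Afsari, and Vidal use a small sublevel set of the cost [3], or reshape the cost to obtain almost global consensus [4]. For GeoD, the sublevel argument excludes wraps when $\sum_e\theta_e^2<\pi^2$, which permits uniform residuals below $\pi/\sqrt m$. Theorem 2 improves this order to $1/\ln n$ on bounded-degree expanders, although the sublevel argument remains better on long thin graphs.

Wilson and Bindel [5] study local convexity of the same cost. Wang and Ren [6] show, for a single rotation, that geodesic strong convexity need not make a ball invariant. The preprint [7] follows the homotopy class of a loop along trajectories that avoid the cut locus. In planar estimation, Carlone and Censi [8] treat wraparound as an integer unknown. We know of no earlier bound on the number of crossings made by the flow.

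Existence of solutions to discontinuous systems is classical [9], and convergence follows by a standard argument from the nonsmooth Łojasiewicz inequality [10]. Neither tool bounds the number of switches. Non-Zeno theorems such as [11] give finiteness on bounded time intervals for certain continuous piecewise linear systems. Our count is closer in spirit to polynomial bounds for chip firing [12]. The function that we use has the form of the forward-backward envelope in optimization [13]. Its jump at the cut locus is what produces the count.

For planar rotations without wraps, the final residuals are a linear projection of the initial ones. Their worst-case amplification is essentially the competitive ratio of electrical routing, which is $O(\Phi^{-1}\log m)$ on graphs of conductance $\Phi$ [14]. Theorem 2 is a nonlinear counterpart that holds at all times. Its proof adapts the $L^p$ energy method for parabolic equations [15].

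Theorem 4 is a discrete analogue of topologically forced blow-up in harmonic map heat flow [16]. It combines a lattice degree, in the manner of [17], with the test directions used by Markdahl, Thunberg, and Gonçalves for consensus on spheres [18].

## III. Problem Formulation and Solution Overview

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph with $n\ge2$ vertices and $m$ edges. Vertex $i$ has neighbors $\mathcal N_i$ and degree $d_i$, and $d=\max_i d_i$. The second smallest Laplacian eigenvalue satisfies $0<\lambda_2\le2d$.

Each ordered pair of neighbors has a fixed measurement $(\tilde t_{ij},\tilde R_{ij})$. We assume throughout that the rotation measurements are *pairwise consistent*, meaning $\tilde R_{ji}=\tilde R_{ij}^T$. The initialization step of [1] enforces this. GeoD, with the averaged translation law given in [1], is

$$
\dot R_i=R_i\sum_{j\in\mathcal N_i}\log(R_i^TR_j\tilde R_{ij}^T),\tag{1}
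$$

$$
\dot t_i=\sum_{j\in\mathcal N_i}\Big(t_j-t_i+\tfrac12(R_j\tilde t_{ji}-R_i\tilde t_{ij})\Big).\tag{2}
$$

We use the usual maps $\wedge$ and $\vee$ between $\mathbb R^3$ and skew-symmetric matrices. For an edge $e=\{i,j\}$, the residual in the world frame and its angle are

$$
J_{ij}=\log(R_j\tilde R_{ij}^TR_i^T)^\vee=-J_{ji},\qquad \theta_e=|J_{ij}|\in[0,\pi].
$$

System (1) then reads $\dot R_i=\Omega_i^\wedge R_i$, where $\Omega_i=\sum_{j\in\mathcal N_i}J_{ij}$.

Represent a tangent vector by $\xi=(\xi_i)$, with $\dot R_i=\xi_i^\wedge R_i$ and $\|\xi\|^2=\sum_i|\xi_i|^2$. For $\theta_e<\pi$, the first variation formula [1, Theorem 1] gives

$$
\frac{d}{dt}\,\tfrac12\theta_e^2=J_{ij}\cdot(\xi_j-\xi_i).\tag{3}
$$

Hence $\Omega=-\operatorname{grad}V$ for the cost $V=\frac12\sum_e\theta_e^2$.

The field $\Omega$ is undefined on the cut locus $\Sigma=\bigcup_e\Sigma_e$, where $\Sigma_e=\{\theta_e=\pi\}$. By a *solution* we mean a Filippov solution. This is an absolutely continuous curve whose velocity lies, at almost every time, in the convex hull of the limiting values of $\Omega$. That hull is $-\partial V$, where $\partial V$ is the Clarke subdifferential. An *equilibrium* is a point with $0\in\partial V$. Solutions exist for all time from every initial estimate, and locally uniform limits of solutions are solutions [9, §7].

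**Problem 1.** *Bound the number of times that the residuals of (1) pass through a half-turn, and determine how small the initial residuals must be for this number to be zero.*

Our answer to the first part comes from the function

$$
W=4dV-\|\Omega\|^2.\tag{4}
$$

The cost has a concave ridge along $\Sigma_e$, so the estimate speeds up when it crosses. Away from the ridges the Hessian is bounded above, so the estimate can slow down only by lowering the cost. The function $W$ records both effects.

Several examples are *planar*: $R_i$ and $\tilde R_{ij}$ are rotations about one fixed axis, by angles $x_i$ and $\delta_{ij}=-\delta_{ji}$. Off $\Sigma$, system (1) then becomes

$$
\dot x_i=\sum_{j\in\mathcal N_i}\sigma(x_j-x_i-\delta_{ij}),\tag{5}
$$

where $\sigma$ reduces an angle modulo $2\pi$ to $(-\pi,\pi]$.

## IV. The Geodesic Cost on Unit Quaternions

Lift $R_i$ and $\tilde R_{ij}$ to unit quaternions $q_i$ and $\tilde q_{ij}$ in $S^3\subset\mathbb R^4$. Vectors in $\mathbb R^3$ are identified with imaginary quaternions, so $\dot q_i=\frac12\xi_iq_i$. We give $(S^3)^n$ the metric $\|\xi\|$ and keep the notation $\Sigma_e$ for the lifted sets. Orient each edge and put

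$$
c_e=\langle q_i\tilde q_{ij},q_j\rangle,\qquad |c_e|=\cos(\theta_e/2).
$$

On $\Sigma_e=\{c_e=0\}$, the derivative of $c_e$ with respect to either endpoint is nonzero. Thus $\Sigma_e$ is a smooth hypersurface. Each of two distinct edges has an endpoint outside the other, so $\Sigma_e\cap\Sigma_f$ is a submanifold of codimension two.

For $s\in\{\pm1\}^{\mathcal E}$, define a *cell* and its cost by

$$
U_s=\{s_ec_e>0\text{ for all }e\},\qquad V_s=\sum_e2\arccos^2(s_ec_e).
$$

Then $V=\min_sV_s$, and $V=V_s$ on $U_s$. The function $V_s$ is analytic wherever all $s_ec_e>-1$. Multiplying by a cutoff gives a smooth field $X_s$ on $(S^3)^n$ that equals $-\operatorname{grad}V_s$ near $\overline{U_s}$. We write $U_+$, $V_+$, and $X_+$ when all signs are positive.

**Lemma 1.**

*(a) Off $\Sigma$, we have $\operatorname{Hess}V(\xi,\xi)\le2d\|\xi\|^2$.*

*(b) Suppose that all $\tilde q_{ij}=1$. At every point of $\overline{U_+}$ where the $q_i$ are not all equal, $\operatorname{Hess}V_+$ has a negative eigenvalue.*

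*Proof.* See Appendix A. ∎

## V. Analysis

We begin with three definitions.

**Definition 1 (Wraps).** Lift a solution continuously to $(S^3)^n$. The number of *wraps* of an edge $e$ is the supremum of the integers $k$ for which $c_e$ has alternating nonzero signs at some times $\tau_0<\dots<\tau_k$ (zero if $c_e\equiv0$). We write $N$ for the total over all edges. It does not depend on the lifts.

**Definition 2 (Clean arrival).** A solution running in $U_s$ *arrives* at the first point $z$ where it meets $\Sigma$. The arrival is *clean* if $z$ lies on only one $\Sigma_e$ and $X_s(z)$ is not tangent to $\Sigma_e$.

**Definition 3 (Generic estimate).** An initial estimate outside $\Sigma$ is *generic* if no solution from it makes an unclean arrival after finitely many, possibly zero, clean arrivals.

Section V-A counts the wraps, Section V-B gives conditions that exclude them, and Section V-C treats the translations. The helper lemmas are proved in Appendix B.

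### A. The Number of Wraps

**Lemma 2.** *Along every solution with velocity $\Omega$, we have $\dot V=-\|\Omega\|^2$ almost everywhere. Every solution has finite length and converges to an equilibrium.*

**Lemma 3.** *After a clean arrival at $\Sigma_e$, where $e=\{i,j\}$, the solution continues uniquely into the cell with the opposite sign $s_e$. There is a unit vector $u$ for which the velocities before and after the arrival satisfy*

$$
\Omega_i^+=\Omega_i^--2\pi u,\qquad\Omega_j^+=\Omega_j^-+2\pi u,\qquad u\cdot(\Omega_j^--\Omega_i^-)>0.\tag{6}
$$

*The other velocities are continuous.*

**Lemma 4.**

*(a) Suppose that a solution starts outside $\Sigma$ and makes finitely many arrivals in $[0,T]$, all clean and none at time $T$. Then the same holds for all nearby initial estimates, with the same number of arrivals.*

*(b) Almost every initial estimate is generic. For planar measurements, almost every planar initial estimate is generic.*

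**Theorem 1 (Number of wraps).** *Let the rotation measurements be pairwise consistent. From every generic initial estimate, and hence from almost every one, the solution of (1) is unique, converges, and satisfies*

$$
N\le\frac d4\sum_{e\in\mathcal E}\Big(\frac{\theta_e(0)}{\pi}\Big)^2\le\frac{dm}4.\tag{7}
$$

*From every other initial estimate, all solutions converge and at least one satisfies (7).*

*Proof.* First, $W$ is nonnegative. Indeed, the Cauchy–Schwarz inequality gives

$$
\|\Omega\|^2\le d\sum_i\sum_{j\in\mathcal N_i}|J_{ij}|^2=4dV.
$$

Second, $W$ does not increase inside a cell. There the motion is a smooth gradient flow, and Lemma 1(a) gives

$$
\dot W=-4d\|\Omega\|^2+2\operatorname{Hess}V(\Omega,\Omega)\le0.
$$

Third, $V$ is continuous at a clean arrival, while (6) gives

$$
\|\Omega^+\|^2-\|\Omega^-\|^2=8\pi^2+4\pi\,u\cdot(\Omega_j^--\Omega_i^-)>8\pi^2.
$$

Each clean arrival therefore lowers $W$ by more than $8\pi^2$.

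Now follow the solution from a generic estimate, one cell at a time. Each arrival is clean, and Lemma 3 determines the continuation. After $k$ arrivals,

$$
0\le W\le W(0)-8\pi^2k\le2d\sum_e\theta_e(0)^2-8\pi^2k.
$$

There are thus finitely many arrivals, after which the solution remains in one cell forever. Each arrival is exactly one wrap, which proves uniqueness and (7). Convergence follows from Lemma 2.

For any other initial estimate, take generic estimates that converge to it. Their solutions have uniformly bounded speed, so a subsequence of their lifts converges locally uniformly to a solution. Any finite collection of strict signs of the $c_e$ along the limit is shared by all late members of the subsequence. The bound in (7) is continuous in the initial estimate, so it passes to the limit. ∎

### B. Initial Estimates That Never Wrap

Let $\mathcal B_r=\{\theta_e\le r\text{ for all }e\}$. We first determine when this set is invariant.

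**Proposition 1.** *Fix $0<r<\pi$. The set $\mathcal B_r$ is positively invariant for all pairwise consistent measurements if and only if $\mathcal G$ is a path, a cycle, or the star with three leaves.*

*Proof.* These are exactly the connected graphs with $d_i+d_j\le4$ on every edge. By (3),

$$
\frac d{dt}\tfrac12\theta_e^2=-2\theta_e^2+J_{ij}\cdot\Big(\sum_{l\in\mathcal N_j\setminus\{i\}}J_{jl}+\sum_{k\in\mathcal N_i\setminus\{j\}}J_{ki}\Big).
$$

At an edge with the largest residual, this is at most $(d_i+d_j-4)\theta_e^2$. On the listed graphs the largest residual therefore cannot increase.

Conversely, suppose that $d_i+d_j>4$ on some edge. Taking all estimates equal to $I$ and $\tilde R_{kl}=\exp(-J_{kl}^\wedge)$ realizes any antisymmetric assignment of residuals shorter than $\pi$. Set $J_{ij}$ and every residual in the two sums equal to one vector of length $r$, and set the remaining edges to zero. Then $\dot\theta_e=(d_i+d_j-4)r>0$, so the solution leaves $\mathcal B_r$. ∎

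On other graphs the residuals can overshoot. To bound the overshoot, we use three elementary inequalities.

**Lemma 5.** *Let $p\ge2$ and $y_1,y_2\in\mathbb R^4$. Put $h_a=|y_a|^{p-2}y_a$, $\mu=\max_a|y_a|$, and $D=\langle h_2-h_1,y_2-y_1\rangle$. Then*

$$
\mu^{p-2}|y_2-y_1|^2\le2D,\qquad|h_2-h_1|^2\le p\mu^{p-2}D,\qquad\big(|y_2|^{p/2}-|y_1|^{p/2}\big)^2\le\frac p2D.
$$

**Theorem 2 (Wrap-free radius).** *Let the rotation measurements be pairwise consistent, and let the initial estimate lie in $\mathcal B_r$. If*

$$
\kappa:=r\,(2+\ln n)\sqrt{d/\lambda_2}\le\frac1{100},
$$

*then the solution is unique and smooth, and it remains in $\mathcal B_{50\kappa}$ for all time. In particular, $N=0$.*

*Proof.* Assume $r>0$. Put $p=2+\ln n$ and $\rho=r\sqrt{d/\lambda_2}$, so that $r\le\sqrt2\rho\le p\rho=\kappa$.

Replace $R_i$ by $R_iR_i(0)^T$ and $\tilde R_{ij}$ by $R_i(0)\tilde R_{ij}R_j(0)^T$. This changes no $J_{ij}$. We may therefore assume that $q_i(0)=1$ and that every measurement has angle at most $r$. Define

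$$
\bar q=\frac1n\sum_iq_i,\qquad y_i=q_i-\bar q,\qquad Y=\Big(\frac1n\sum_i|y_i|^p\Big)^{1/p}.
$$

We work on the maximal initial time interval on which all $|y_i|<1/8$.

For an edge $e=\{i,j\}$, let $\Delta=q_j-q_i$, and let $\alpha$ be the angle between $q_i$ and $q_j$. Since $|\Delta|\le1/4$,

$$
|\Delta|\le\alpha\le1.1|\Delta|,\qquad|\theta_e-2\alpha|\le r.\tag{8}
$$

In particular $\theta_e<1$, so the solution is smooth and unique on this interval.

*Average bounds.* The cost decreases, so $\sum_e\theta_e^2\le mr^2$. By (8), $|\Delta|\le(\theta_e+r)/2$, and hence $\sum_e|\Delta|^2\le mr^2$. The Poincaré inequality and $m\le nd/2$ give $\sum_i|y_i|^2\le n\rho^2/2$. Thus at most half of the vertices have $|y_i|>\rho$. Antisymmetry of the residuals also gives

$$
|\dot{\bar q}|=\frac1{2n}\Big|\sum_eJ_{ij}\Delta\Big|\le\frac{dr^2}4.\tag{9}
$$

*The contribution of one edge.* Write $J_{ij}=\eta+\nu$ with $\eta=\log(R_jR_i^T)^\vee$. The two rotations whose logarithms are $J_{ij}$ and $\eta$ are at distance at most $r$. Both lie in the convex ball of radius one about $I$. On that ball the differential of the logarithm has norm $(\theta/2)/\sin(\theta/2)<2$, so $|\nu|\le2r$.

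With $\gamma=\alpha/\sin\alpha\ge1$, the identity $q_j=e^{\eta/2}q_i$ gives

$$
\tfrac12\eta q_i=\gamma\big(\Delta+\tfrac12|\Delta|^2q_i\big),\qquad-\tfrac12\eta q_j=\gamma\big(-\Delta+\tfrac12|\Delta|^2q_j\big).
$$

Use the notation of Lemma 5 for $y_i$ and $y_j$. The edge contributes to $\sum_k\langle h_k,\dot q_k\rangle$ the amount

$$
T_e=-\gamma D+\frac\gamma2|\Delta|^2\big(\langle h_i,q_i\rangle+\langle h_j,q_j\rangle\big)+\frac12\big(\langle h_i-h_j,\nu q_i\rangle-\langle h_j,\nu\Delta\rangle\big).
$$

The second term is at most $\gamma\mu^{p-1}|\Delta|^2\le2\gamma\mu D\le\gamma D/4$. The third is at most

$$
r\big(\sqrt p+\sqrt2\mu\big)\sqrt{\mu^{p-2}D}\le r\sqrt{2p\mu^{p-2}D}\le\frac D4+2pr^2\mu^{p-2}.
$$

With $f_i=|y_i|^{p/2}$, it follows that

$$
T_e\le-\frac D2+2pr^2\mu^{p-2}\le-\frac1p(f_j-f_i)^2+2pr^2\big(|y_i|^{p-2}+|y_j|^{p-2}\big).
$$

*Summation.* Sum over the edges, account for the motion of $\bar q$ by (9), and apply the Poincaré and Hölder inequalities. Writing $\bar f$ for the mean of the $f_i$, we obtain

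$$
\frac1p\frac d{dt}Y^p\le-\frac{\lambda_2}p\big(Y^p-\bar f^2\big)+3p\,dr^2\,Y^{p-2}.\tag{10}
$$

At most half of the vertices have $|y_i|>\rho$, so $\bar f\le\rho^{p/2}+Y^{p/2}/\sqrt2$. If $Y\ge4p\rho$, then $Y\ge8\rho$, and therefore $\bar f^2\le\frac34Y^p$. Since $dr^2=\lambda_2\rho^2$, the right side of (10) is then at most

$$
\lambda_2Y^{p-2}\Big(3p\rho^2-\frac{Y^2}{4p}\Big)<0.
$$

As $Y(0)=0$, we conclude that $Y\le4\kappa$. Consequently,

$$
\max_i|y_i|\le n^{1/p}Y\le11\kappa<\tfrac18,
$$

so the time interval is unbounded. Finally, (8) gives $\theta_e\le2.2\cdot22\kappa+\kappa\le50\kappa$. ∎

### C. The Coupled Translation Estimate

**Corollary 1.** *For pairwise consistent rotation measurements and arbitrary translation measurements, every solution of (1)–(2) converges.*

*Proof.* By Lemma 2, the terms of (2) that contain rotations converge. Their sum over all vertices is zero, so the centroid of the translations is constant. On the subspace with zero centroid, (2) is an exponentially stable linear system with a convergent input. ∎

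## VI. Worst-Case Instances

We now test the two guarantees on instances that can be analyzed exactly. Section VI-A matches Theorem 1, and Section VI-B shows the limits of Theorem 2.

### A. Instances with Many Wraps

The construction joins two cliques in two ways. Long twisted paths turn one clique relative to the other. Direct edges between the cliques carry equally spaced measurements, so their torques nearly cancel. A bounded torque then suffices to make every direct edge wrap once per turn.

**Theorem 3 (Matching lower bound).** *For every $d\ge60$, there are graphs of maximum degree $d$ with arbitrarily many edges $m$, and pairwise consistent measurements on them, with the following property. On a nonempty open set of initial estimates in $SO(3)^n$, all initial residuals are below $\pi/2$ and every solution has $N\ge dm/1000$.*

For such estimates, the bound in (7) is at most $dm/16$.

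*Proof.* Let $k=d-30\ge30$, and let $\ell\ge d^2$ be a multiple of six. Take cliques on $\{a,a_1,\dots,a_k\}$ and $\{b,b_1,\dots,b_k\}$. Join $a$ to $b$ by 30 internally disjoint paths of length $\ell$, and add the *direct edges* $a_jb_j$. The maximum degree is $d$, and $m=30\ell+k^2+2k\le31\ell$.

The measurements are planar. They equal the identity except on the direct edges, where the angle from $a_j$ to $b_j$ is

$$
\delta_j=\frac{\pi(2j-k-1)}k\in(-\pi,\pi).
$$

Give the vertex $l$ steps along each path the angle $l\pi/3$, so that $x_a=0$ and $x_b=\ell\pi/3$. Put $x_{a_j}=-\delta_j/4$ and $x_{b_j}=x_b+\delta_j/4$. Since $x_b\in2\pi\mathbb Z$, all residuals are below $\pi/2$. By Lemma 4(b), changing each angle by at most an arbitrarily small $\varepsilon$ makes the estimate generic.

We follow its solution with real angles $x_i(t)$. The first task is to show that no clique edge or path edge reaches a half-turn. Until one does, those edges enter (5) linearly.

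*The total torque of the direct edges.* Let $F_j=\sigma(x_{b_j}-x_{a_j}-\delta_j)$ and $F=\sum_jF_j$. Then

$$
\frac d{dt}(x_{a_i}-x_{a_j})=-(k+1)(x_{a_i}-x_{a_j})+F_i-F_j,
$$

and hence

$$
|x_{a_i}-x_{a_j}|\le\Gamma(t):=\frac\pi2e^{-(k+1)t}+\frac{2\pi}{k+1}.\tag{11}
$$

The same bound holds for the $b_j$. At each time, the numbers $x_{b_j}-x_{a_j}$ therefore lie in an interval of length $2\Gamma$.

For any $\phi$, the values $\sigma(\phi-\delta_j)$ form, after reordering, a progression of $k$ terms with step $2\pi/k$ in $(-\pi,\pi]$. Their sum has absolute value at most $\pi$. Since $\sigma(z)-z$ is nonincreasing, comparison with the two endpoints of the interval gives

$$
|F|\le\pi+2k\Gamma\le5\pi+\pi ke^{-(k+1)t}.\tag{12}
$$

*The paths.* For $1\le l\le\ell$, let $w_l$ be the angle increment on the $l$th edge, averaged over the 30 paths. Also set

$$
w_0=\frac1{30}\sum_j(x_a-x_{a_j}),\qquad w_{\ell+1}=\frac1{30}\sum_j(x_{b_j}-x_b).
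$$

We have $\dot x_a=30(w_1-w_0)$ and $\sum_j\dot x_{a_j}=30w_0+F$, with corresponding identities at $b$. Thus

$$
\begin{aligned}
\dot w_0&=k(w_1-w_0)-w_0-F/30,\\
\dot w_1&=30(w_0-w_1)+(w_2-w_1),\\
\dot w_l&=w_{l-1}-2w_l+w_{l+1}\qquad(1<l<\ell),\\
\dot w_\ell&=30(w_{\ell+1}-w_\ell)+(w_{\ell-1}-w_\ell),\\
\dot w_{\ell+1}&=k(w_\ell-w_{\ell+1})-w_{\ell+1}-F/30.
\end{aligned}\tag{13}
$$

Let $M=\max\{\pi/6,|w_0|,\dots,|w_{\ell+1}|\}$. By (12) and (13), $\dot M\le\frac{\pi k}{30}e^{-(k+1)t}$ almost everywhere. Since $\sum_j\delta_j=0$, we have $M(0)\to\pi/3$ as $\varepsilon\to0$. For small $\varepsilon$, therefore,

$$
M(t)\le M(0)+\pi/30\le2\pi/5.
$$

The difference between the angles on two paths solves the discrete heat equation with zero boundary values, so it remains at most $2\varepsilon$ in absolute value. Each path residual is thus at most $2\pi/5+4\varepsilon$. The edges $a_ia_j$ obey (11), and

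$$
|x_a-x_{a_j}|\le\frac{30|w_0|}k+\Gamma\le\frac\pi2+\frac{14\pi}k\le\frac{29\pi}{30}.
$$

The other clique obeys the same bounds. No clique edge or path edge can reach a half-turn, so these estimates hold for all time.

*Counting.* By Lemma 2, the angles converge. The middle three lines of (13) force all $w_l$ to have one limit $w$. Averaging the first line over time and using (12) gives $|w|\le\pi/6$. Hence $x_b-x_a$ has limit at most $\ell\pi/6$.

Each $x_{b_j}-x_{a_j}$ starts above $\ell\pi/3-\pi$ and ends below $\ell\pi/6+2\pi$. Each direct edge therefore wraps at least $\ell/12-3\ge\ell/13$ times, and

$$
N\ge\frac{k\ell}{13}\ge\frac{dm}{2\cdot31\cdot13}\ge\frac{dm}{1000}.
$$

Apply Lemma 4(a) at a time after the last wrap. The lower bound then holds on a neighborhood of this initial estimate in $SO(3)^n$. ∎

### B. Wraps from Small Residuals

The first example uses the electrical flow interpretation mentioned in Section II.

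**Proposition 2.** *Let $\mathcal G$ have minimum degree at least three and girth $g\ge5$. There are pairwise consistent measurements and a nonempty open set of initial estimates in $\mathcal B_{4\pi/g}$ from which every solution wraps.*

*Proof.* Orient the edges, and let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal E}$ onto the circulations. Its trace is $m-n+1>m/3$, so $\Pi_{ee}>1/3$ for some edge $e$. The corresponding row is a circulation. Decomposing it into cycles that follow its signs gives $\sum_f|\Pi_{ef}|\ge g\Pi_{ee}>g/3$.

Choose planar measurements whose signed residuals at $x=0$ are $z_f=(3\pi/g)\operatorname{sign}\Pi_{ef}$. Take a generic planar estimate near $x=0$. This changes $z$ by a vector of vertex differences and leaves $\Pi z$ unchanged.

If no wrap occurred, (5) would remain linear and the residual vector would converge to $\Pi z$. This is impossible because $(\Pi z)_e>\pi$. Lemma 4(a) extends the conclusion to an open set. ∎

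There are arbitrarily large 6-regular graphs with $\lambda_2\ge6-2\sqrt5$ and girth at least a constant multiple of $\ln n$ [19]. On these graphs, the radius in Theorem 2 is optimal up to a constant factor.

The second example has no measurement noise. Let $\mathcal G_\ell$ have vertex set $(\mathbb Z/\ell\mathbb Z)^3$, with two vertices adjacent when they differ by a nonzero vector in $\{-1,0,1\}^3$. For $\ell\ge4$, its degree is 26 and its Laplacian eigenvalues are

$$
27-\prod_{a=1}^3\big(1+2\cos(2\pi k_a/\ell)\big),\qquad k\in(\mathbb Z/\ell\mathbb Z)^3.
$$

Thus $\lambda_2=36\sin^2(\pi/\ell)$, and $\sqrt{\lambda_2/d}$ has order $1/\ell=n^{-1/3}$.

**Theorem 4 (Topologically forced wraps).** *Let all rotation measurements on $\mathcal G_\ell$ equal $I$. There is an absolute constant $C$ such that, for all large $\ell$, the set $\mathcal B_{C/\ell}$ contains a nonempty open set from almost every point of which the solution wraps. In contrast, a planar initial estimate in $\mathcal B_r$, with $r<\pi/2$, remains in $\mathcal B_r$.*

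*Proof.* Take $\tilde q_{ij}=1$. The eight vertices of each lattice cube are pairwise adjacent. For $q\in U_+$, their quaternions have positive inner products, so no convex combination of them vanishes. Trilinear interpolation followed by normalization therefore defines a continuous map from the 3-torus to $S^3$. Its degree is locally constant on $U_+$, and it is zero near configurations in which all $q_i$ are equal.

Fix a smooth map $\varphi:\mathbb R^3/\mathbb Z^3\to S^3$ of degree one, and set $q_i=\varphi(i/\ell)$. The residuals are less than $C/\ell$ for a constant $C$ depending only on $\varphi$. For large $\ell$, this configuration lies in $U_+$ and its interpolant is uniformly close to $\varphi$. It therefore has an open neighborhood $\mathcal O\subset U_+\cap\mathcal B_{C/\ell}$ on which the degree is one.

Suppose that a generic estimate in $\mathcal O$ never wraps. Its solution stays in $U_+$, keeps degree one, and converges to a zero of $X_+$ in $\overline{U_+}$. The quaternions at the limit cannot all be equal. By Lemma 1(b), the derivative of the time-one map of $X_+$ at the limit has an eigenvalue greater than one.

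For a smooth diffeomorphism, the set of points whose iterates converge to fixed points with such an eigenvalue has measure zero. The fixed points need not be isolated [20, Theorem 2]. Hence almost every estimate in $\mathcal O$ wraps.

For the planar claim, let $z_v(i)=\sigma(x_{i+v}-x_i)$ for each of the 26 lattice steps $v$. While all residuals are below $\pi/2$, their sum around a parallelogram is a multiple of $2\pi$ with absolute value less than $2\pi$. It is therefore zero, and (5) gives

$$
\dot z_v(i)=\sum_{v'}\big(z_{v'}(i+v)-z_{v'}(i)\big)=\sum_{v'}\big(z_v(i+v')-z_v(i)\big).
$$

The maximum principle shows that $|z_v(i)|\le r$ for all time. ∎

## VII. Conclusion

We have shown that continuous time GeoD can cross the cut locus many times, even when it starts with residuals below $\pi/2$. For pairwise consistent measurements and almost every initial estimate, the number of crossings is at most $dm/4$, and this order is attained. Every Filippov solution converges. Initial residuals below a constant multiple of $\sqrt{\lambda_2/d}/\ln n$ exclude crossings altogether.

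We have not proved the count for every solution from the exceptional initial estimates, or for a fixed time step, where several edges can wrap in one iteration. Our lower bound also uses graphs with $m=O(n)$, so it does not decide whether dense graphs can produce on the order of $n^3$ wraps.

## Appendix

### A. Proof of Lemma 1

Let two points of the unit sphere $S^3$, at angle $\alpha\in(0,\pi)$, move along great circles with Euclidean velocities $a$ and $b$. Let $\tau_1$ and $\tau_2$ be the consistently oriented unit tangents, at the two points, of the great circle joining them. Write $a=a_\parallel\tau_1+a_\perp$ and $b=b_\parallel\tau_2+b_\perp$. Then

$$
\dot\alpha=b_\parallel-a_\parallel,\qquad\langle a,b\rangle=a_\parallel b_\parallel\cos\alpha+\langle a_\perp,b_\perp\rangle.
$$

The second derivative of $\cos\alpha$ is $2\langle a,b\rangle-(|a|^2+|b|^2)\cos\alpha$. Solving for $\ddot\alpha$ gives

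$$
\frac{d^2}{dt^2}\frac{\alpha^2}2=(b_\parallel-a_\parallel)^2+\frac\alpha{\sin\alpha}\Big((|a_\perp|^2+|b_\perp|^2)\cos\alpha-2\langle a_\perp,b_\perp\rangle\Big).\tag{14}
$$

(a) Since $\alpha(1+\cos\alpha)/\sin\alpha=\alpha\cot(\alpha/2)\le2$, expression (14) is at most $2(|a|^2+|b|^2)$. This bound extends to $\alpha=0$ by continuity.

Apply it to $s_eq_i\tilde q_{ij}$ and $q_j$. Here $\theta_e=2\alpha$, $|a|=|\xi_i|/2$, and $|b|=|\xi_j|/2$. The Hessian of $\frac12\theta_e^2$ is therefore at most $2(|\xi_i|^2+|\xi_j|^2)$. Summing over the edges proves (a).

(b) For $v\in\mathbb R^4$, give $q_i$ the velocity $v-\langle v,q_i\rangle q_i$. The Hessian of $V_+$ in these directions is a quadratic form in $v$. An edge with $\alpha=0$ contributes zero.

For any other edge, $b_\parallel-a_\parallel=\langle v,\tau_2-\tau_1\rangle$, and $a_\perp=b_\perp$ is the projection of $v$ onto a two-dimensional subspace. The trace of (14) as a form in $v$ is thus

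$$
2(1-\cos\alpha)\Big(1-\frac{2\alpha}{\sin\alpha}\Big)<0.
$$

The graph is connected, so some edge has $\alpha>0$. The total trace is negative, which proves (b). ∎

### B. Proofs of Results from Section V

*Proof of Lemma 2.* Every admissible velocity has the form $\Omega_i=\sum_jJ_{ij}$ with $J_{ji}=-J_{ij}$. On an edge with $\theta_e=\pi$, the vector $J_{ij}$ is now some multiple of the axis $u$ of the half-turn.

A Lipschitz function of time has derivative zero almost everywhere on each of its level sets. At almost every time with $\theta_e=\pi$, we therefore have $\dot\theta_e=0$ and $\dot c_e=0$. The latter means $u\cdot(\Omega_j-\Omega_i)=0$. Thus (3) holds for all edges at almost every time, and summation gives $\dot V=-\|\Omega\|^2$.

Let $R^*$ be an accumulation point, so that $V$ decreases to $V^*=V(R^*)$. If $V^*$ is reached in finite time, the solution is constant afterwards. Otherwise, note that near $R^*$ the cost is a minimum of finitely many analytic functions, and so is definable in an o-minimal structure in a small analytic chart. By [10, Theorem 14], there is a continuous increasing function $\psi$, with $\psi(0)=0$ and of class $C^1$ away from zero, such that

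$$
\psi'(V-V^*)\,\|\zeta\|\ge1\qquad\text{for all }\zeta\in\partial V
$$

at points near $R^*$ with $V>V^*$. In that neighborhood, $\frac d{dt}\psi(V-V^*)\le-\|\Omega\|$.

Choose a time when both the distance to $R^*$ and $\psi(V-V^*)$ are small. The remaining length is then too short for the solution to leave the neighborhood. Hence the solution has finite length and converges to $R^*$. Since $\int\|\Omega\|^2dt<\infty$ and $\partial V$ has closed graph, $0\in\partial V(R^*)$. ∎

*Proof of Lemma 3.* Let the solution arrive at $z$ from $U_s$, with $J_{ij}\to\pi u$. The function $\vartheta=2\arccos(s_ec_e)$ extends $\theta_e$ smoothly across $\Sigma_e$. By (3), its differential at $z$ is $\xi\mapsto u\cdot(\xi_j-\xi_i)$. Its rate of change $v$ on arrival is nonnegative, and cleanness gives $v>0$.

On the other side, $\theta_e=2\pi-\vartheta$ and the limiting residual is $-\pi u$. This gives (6), and the rate of change of $\vartheta$ on that side is $v+4\pi$. Every admissible velocity near $z$ therefore increases $\vartheta$ at a rate bounded away from zero. Any solution enters the next cell immediately and follows the unique integral curve of that cell's smooth field through $z$. ∎

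*Proof of Lemma 4.* (a) By transversality and the implicit function theorem, each arrival persists under small changes of the initial estimate, and its time and location vary smoothly. Near an arrival, only one $c_e$ is small and it is strictly monotone. The remaining pieces of the trajectory are compact subsets of open cells, so no new arrival appears.

This proves (a) and shows that the time-$T$ map is smooth near the given estimate. Both fields are transversal at every crossing, so reversing time gives a smooth local inverse. The time-$T$ map is thus a local diffeomorphism on the open set $O_T$ of estimates satisfying the hypothesis of (a).

(b) Let $\Phi^s$ be the flow of $X_s$. Let $Z$ consist of the points whose orbit under some $\Phi^s$ either meets an intersection $\Sigma_e\cap\Sigma_f$ with $e\ne f$, or meets some $\Sigma_e$ tangentially.

Points of the first kind lie in finitely many smooth images of manifolds of dimension $3n-1$. Points of the second kind are critical values of the maps

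$$
\Sigma_e\times\mathbb R\to(S^3)^n,\qquad(z,t)\mapsto\Phi^s_{-t}(z).
$$

By Sard's theorem, $Z$ has measure zero.

Suppose that an unclean arrival follows finitely many clean ones. At a rational time $T$ shortly before it, the state lies in $Z$ and the initial estimate lies in $O_T$. The preimage of a null set under a local diffeomorphism is null. Taking the union over rational $T$, together with $\Sigma$, proves the first claim.

For planar measurements, the fields $X_s$ are tangent to the torus of planar estimates. Within that torus, each $\Sigma_e$ is a hypersurface and the pairwise intersections have codimension two. A transversal arrival in the torus is also transversal in the full space. The same argument therefore proves the second claim. ∎

*Proof of Lemma 5.* Put $A_a=|y_a|^{p-2}$. The first inequality follows from

$$
2D=(A_1+A_2)|y_2-y_1|^2+(A_2-A_1)(|y_2|^2-|y_1|^2),
$$

whose last term is nonnegative.

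For the second, integrate the Jacobian of $y\mapsto|y|^{p-2}y$ along the segment from $y_1$ to $y_2$. This gives $h_2-h_1=H(y_2-y_1)$, where $H$ is symmetric and $0\preceq H\preceq(p-1)\mu^{p-2}I$. Hence $H^2\preceq p\mu^{p-2}H$.

For the third, the Cauchy–Schwarz inequality, first for vectors and then for the integral of $t^{p/2-1}$, gives

$$
D\ge\big(|y_2|^{p-1}-|y_1|^{p-1}\big)\big(|y_2|-|y_1|\big)\ge\frac{4(p-1)}{p^2}\big(|y_2|^{p/2}-|y_1|^{p/2}\big)^2.
$$

The coefficient is at least $2/p$. ∎
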